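# Federated Learning with Order-Blind Initial Models: Exact Slowdown under Exchangeable Sessions and the Value of Recency

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients join and leave a federated learning (FL) system, each new training session needs an initial model. A recent proposal averages the archived models, with weights given by gradient similarity at a fixed pilot model. These weights are *order-blind*: they ignore when each model was archived. We determine how well such rules can perform.

Suppose that all clients share a quadratic coordinate whose error each session multiplies by $\rho\in(0,1)$. For exchangeable sessions, we prove that every order-blind rule has exactly the same expected error on this coordinate after $n$ sessions. This error is of order $n^{-(1-\rho)}$, whereas continuing from the last model gives $\rho^n$. The exponent is the same for periodic client patterns, and we give a sharp bound for arbitrary fixed patterns.

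Tuning does not repair the slowdown. For exchangeable sessions, an oracle that chooses among $k$ order-blind rules makes $n$ sessions worth at most $(\lambda_k+o(1))\ln n$ consecutive ones with high probability, and the constant $\lambda_k<ek$ is optimal. An oracle that retunes the similarity scale in every session achieves only $O(\log n\log\log n)$ in expectation.

Finally, consider gradient descent on smooth, strongly convex objectives whose gradients are Lipschitz in an observed context, drawn uniformly from a cube of dimension $d\ge2$. For $\rho\ge1/2$, the minimax error exponent of weighted averaging is $\min\{1-\rho,1/d\}$ without the archive order and $1/d$ with it.

## 1 Introduction

Federated learning trains one model on data that remain with many clients (McMahan et al., 2017). If clients can arrive and depart, training breaks into *sessions*, each with its own client set and objective. The model left by one session may suit the next one badly.

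Anonymous (n.d.) address this by archiving each session's final model and starting every new session from a weighted average of the archive. Each session computes a *signature* by training briefly from a fixed pilot model. Archived models receive large weights when their signatures are close to the current one. In experiments with eight sessions, this rule recovers faster than the *baseline*, which continues from the last model.

**Challenges:** The convergence bound in that paper concerns training that continues from the current model. It does not cover the proposed initialization. An analysis of the initialization must handle feedback, because each archived model is only partly trained and was itself started from the archive. The weights of different sessions are also dependent, since they are computed from the same signatures. One might hope that a better pilot, similarity measure or scaling factor would give fast convergence. We show that these choices all face the same obstruction.

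**Illustrative Example:** Take two client types with losses $\frac L2(x\pm1)^2+\frac\mu2y^2$, where $\mu<L$, and let a fair coin choose the type present in each session. With step size $1/L$, one step solves for $x$, so the remaining error lies in $y$. Suppose that a session multiplies $y$ by $0.9$. The baseline reduces the error a hundredfold in 44 sessions. The similarity-weighted rule needs more than $10^{19}$ sessions to do so in expectation, for every pilot and every scaling factor. Signatures do not distinguish a well-trained recent model from a barely trained old one, so the rule keeps repeating old work.

**Contributions:** The first three results concern a quadratic coordinate shared by all clients. Such a coordinate can be appended to any instance.

- For exchangeable sessions, we compute the expected error of every order-blind rule exactly. It does not depend on the rule, even if bounded negative weights are allowed (Theorem 1).
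- For nonnegative weights, we obtain the same exponent whenever finitely many client sets recur with positive limiting frequencies. We also give a sharp bound for every fixed client pattern (Theorem 1).
- We bound what an oracle with full knowledge of the losses can add under exchangeability. We find the optimal constant for choosing among $k$ order-blind rules (Theorem 2). We also treat arbitrary retuning of a monotone similarity kernel (Theorem 3).
- For smooth, strongly convex objectives with Lipschitz dependence on an observed, uniformly distributed context, we determine the minimax exponents with and without order information (Theorem 4). A simple rule that uses recency attains the optimal rate.

## 2 Related Work

Ruan et al. (2021) analyze FL when the arrival or departure of a device shifts the objective. Anonymous (n.d.) allow repeated changes and introduce the rule studied here. Chang et al. (2024) also use similarity-weighted initialization and prove a nonconvex convergence bound. Their Remark 1 notes that this bound takes the initialization as given. Outside FL, Srinivas & Blum (2024) give competitive strategies for choosing warm starts. Pan et al. (2026) prove memory–computation tradeoffs for a library of exact solutions computed offline. Our library is inexact and is produced by the rule under study.

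Two extreme cases of our problem are known in other terms. Uniform weights give the mean value iteration of Mann (1953). This behaves like a method with step sizes $1/t$, whose convergence can be polynomial with a very small exponent (Nemirovski et al., 2009). Selecting the closest signature gives the random nearest neighbor tree (Lichev & Mitsche, 2021). Casse (2023) notes that the depth of its last vertex has the same law in every underlying space, namely the law for a random recursive tree (Devroye, 1988). Longest paths for $k$ independent uniform parents were studied by Devroye & Janson (2011) and Broutin & Fawzi (2012). We borrow the latter's comparison of all paths with one random path, and we use their limit theorem for sharpness.

Our results cover every order-blind weighting, including the softmin weights between these two extremes. They also treat non-exchangeable patterns and weights that are partly chosen by an oracle. In particular, no order-blind choice of $k$ parents among exchangeable sessions beats the Broutin–Fawzi constant for independent uniform parents.

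## 3 Dynamic FL with an Archive of Models

**Sessions and Archived Models:** We number sessions $t=1,2,\dots$ from the end of the pilot stage. We condition on that stage, so the pilot and the starting model $w_0$ are fixed. Session $t$ starts from $u_t$ and runs $T$ rounds of FedAvg. Each round uses $\tau$ local steps of constant size $\eta$ and nonnegative aggregation weights that sum to one. The result $w_t$ is archived. An *initialization rule* sets

$$u_1=w_0,\qquad u_t=\sum_{j<t}a_{t,j}w_j,\qquad \sum_{j<t}a_{t,j}=1\quad(t\ge2).\tag{1}$$

The weights $a_{t,j}$ are nonnegative unless we say otherwise. The baseline has $a_{t,t-1}=1$.

**Descriptors and Signatures:** Session $t$ has a *descriptor* $Z_t$. It may contain the client set, the data, the signature $\sigma_t$ and fresh random numbers. The random numbers include a uniform tag for breaking ties. The descriptor contains neither a time stamp nor the trained model. The rule of Anonymous (n.d., Eq. 6) is

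$$a_{t,j}=\frac{\exp(-R\|\sigma_t-\sigma_j\|)}{\sum_{i<t}\exp(-R\|\sigma_t-\sigma_i\|)}.\tag{2}$$

**Lineages:** Define polynomials by

$$P_1(z)=z,\qquad P_t(z)=z\sum_{j<t}a_{t,j}P_j(z).$$

Expanding gives $P_n(z)=\sum_\gamma W(\gamma)z^{|\gamma|}$. The sum runs over decreasing paths $\gamma$ from $n$ to $1$. Here $|\gamma|$ counts the sessions on the path, and $W(\gamma)$ is the product of the weights along it.

For nonnegative weights, $W$ is the law of a random *lineage* that starts at $n$ and moves from $t$ to $j$ with probability $a_{t,j}$. Let $D_n$ be its number of sessions. Given the weights, $P_n$ is the generating function of $D_n$, and $P_n'(1)$ is its mean.

## 4 Convergence Analysis

**Definition 1 (Order-Blind Rule).** *A rule is order-blind if, for every $t$, the vector $(a_{t,j})_{j<t}$ is a measurable function of $(Z_1,\dots,Z_t)$, and permuting $Z_1,\dots,Z_{t-1}$ permutes its entries in the same way.*

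Rule (2) is order-blind. It remains so with several fixed pilots, with any other distance or kernel, and with $R$ depending on $t$ and on the unordered signatures. The baseline and sliding windows are not order-blind.

**Assumption 1 (Client Pattern).** *There are deterministic labels $c_1,c_2,\dots$ such that, for every $n$, the law of $(Z_1,\dots,Z_n)$ is invariant under permutations that preserve labels. If there is only one label, we call the sessions exchangeable.*

Suppose that all sessions compute their signatures by the same procedure, with independent randomness. Then i.i.d. client sets give exchangeable sessions. Any fixed schedule of clients with fixed datasets also satisfies Assumption 1, with the client set as the label. A random schedule that is independent of the training randomness is covered by conditioning on it.

**Definition 2 (Shared Coordinate).** *An instance has a shared coordinate if $w=(x,y)$ and the loss of each client $i$ is $f_i(x)+\frac\mu2y^2$. We require exact gradients in $y$, $y_0\ne0$ and $0<\eta\mu<1$. We write*

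$$\rho=(1-\eta\mu)^{\tau T},\qquad \delta=1-\rho.$$

The functions $f_i$ are arbitrary. Appending a shared coordinate preserves $\mu$-strong convexity and $L$-smoothness. If $\eta\le1/L$, then $\delta\le\tau T/\kappa$, where $\kappa=L/\mu$. Each session multiplies $y$ by $\rho$, so

$$y_n=y_0P_n(\rho).\tag{3}$$

The distance from $w_n$ to any minimizer of the current objective is at least $|y_n|$. We define the *effective number of sessions* $\nu_n$ by $y_n=\rho^{\nu_n}y_0$. The baseline has $\nu_n=n$. For every rule, Jensen's inequality gives

$$\nu_n\le P_n'(1).\tag{4}$$

Let $n_c(t)$ count the sessions before $t$ that have label $c$. Put

$$H_m=\sum_{j=1}^m\frac1j,\qquad \Lambda_n=\sum_cH_{n_c(n)},\qquad g_m(z)=\prod_{j=1}^m\Big(1+\frac{z-1}{j}\Big).$$

With $p$ labels, $\Lambda_n\le p(1+\ln n)$. With one label, $\Lambda_n=H_{n-1}$. The following lemma removes the dependence between the weights of different sessions.

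**Lemma 1.** *Under Assumption 1, every order-blind rule satisfies*

$$\mathbb EP_n(z)\ge z\prod_cg_{n_c(n)}(z)\qquad(0<z\le1),\tag{5}$$

$$\mathbb EP_n(z)\le z\prod_cg_{n_c(n)}(z)\le ze^{(z-1)\Lambda_n}\qquad(z\ge1).\tag{6}$$

*For exchangeable sessions, $\mathbb EP_n(z)=zg_{n-1}(z)$ for all $z>0$. This identity also holds for signed weights that are bounded for each $t$.*

*Proof:* See Appendix A. □

**Theorem 1.** *Under Assumption 1, consider an order-blind rule on an instance with a shared coordinate.*

*(a) If the sessions are exchangeable, then*

$$\mathbb E\frac{y_n}{y_0}=\rho\prod_{j=1}^{n-1}\Big(1-\frac\delta j\Big)\in\big[\rho^2n^{-\delta},\ \rho n^{-\delta}\big].\tag{7}$$

*This also holds for signed weights that are bounded for each $t$.*

*(b) If there are finitely many labels, each with a positive limiting frequency, then $\mathbb E[y_n/y_0]=n^{-\delta+o(1)}$.*

*(c) For every pattern with at most $p$ labels,*

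$$\mathbb E\frac{y_n}{y_0}\ge\rho\prod_cg_{n_c(n)}(\rho)\ge\rho^{p+1}n^{-p\delta}.$$

*For any prescribed counts $n_c(n)$, some pattern and some order-blind rule attain the first bound.*

*Proof:* See Appendix B. □

The formula in part (a) involves neither the pilot, the signatures nor $R$. Since $\ln(1/\rho)\ge\delta$, matching $\nu\ge2$ baseline sessions in expectation takes at least $e^{\nu-2}$ sessions. Part (b) covers periodic patterns, such as the alternating pattern of Anonymous (n.d., Table 4) continued indefinitely. Part (c) shows that no fixed schedule over finitely many client sets restores geometric convergence of the expected error.

The same mechanism limits progress on arbitrary losses.

**Corollary 1.** *Under Assumption 1, every order-blind rule has $\mathbb ED_n\le1+\Lambda_n$. On any instance, convex or not, whose stochastic gradients have norm at most $C$ during training,*

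$$\mathbb E\|w_n-w_0\|\le\eta\tau TC\,(1+\Lambda_n).$$

*Proof:* See Appendix B. □

A natural repair is to build several initial models and test them on the current clients. The next definition allows any such test.

**Definition 3 ($k$-Candidate Rule).** *A rule is a $k$-candidate rule if its weight vector in every session is a convex combination of the weight vectors of $k$ fixed order-blind rules. The coefficients may depend on anything, including losses, archived models, time stamps and future sessions.*

Let $I_k(s)=s\ln(s/k)-s+1$. This function increases on $[k,\infty)$ and has a unique zero $\lambda_k\in[k,ek)$. For example, $\lambda_1=1$ and $\lambda_2\approx4.311$.

**Theorem 2.** *Under Assumption 1, every $k$-candidate rule on an instance with a shared coordinate satisfies*

$$\mathbb P(\nu_n\ge1+s\Lambda_n)\le e^{-I_k(s)\Lambda_n}\qquad\text{for all }s>\lambda_k.\tag{8}$$

*There are an instance with exchangeable sessions and a $k$-candidate rule for which $\nu_n/\ln n\to\lambda_k$ in probability.*

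*Proof:* See Appendix C. □

When each candidate is a single archived session, changing the optimizer does not remove the barrier either. Call a method *zero-respecting* if a machine makes a coordinate nonzero only after seeing it nonzero in a received vector or in one of its own gradients. A round consists of a broadcast, unlimited local computation and an upload.

**Corollary 2.** *Under Assumption 1, let each of $k$ order-blind rules select one earlier session. Suppose that a session can read everything stored by the selected sessions. Its only other inputs from the past are $w_0$, the pilot and the signatures, all supported on the first $m_0$ coordinates. It then runs $T$ rounds of any zero-respecting method.*

*For every $L>\mu>0$, there are two $\mu$-strongly convex, $L$-smooth quadratics on $\ell_2$ with the following property. If each session has two equally weighted clients with these losses, then for $s>\lambda_k$, with probability at least $1-e^{-I_k(s)\Lambda_n}$,*

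$$\|w_n-w^*\|\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{m_0+T(1+s\Lambda_n)}\|w^*\|,$$

*where $w^*\neq0$ minimizes their average.*

*Proof:* See Appendix C. □

Theorem 2 covers a finite grid of values of $R$. An oracle that may choose any $R\in[0,\infty]$ has infinitely many candidates, so it needs a separate argument. Call a ranking of the archive *order-blind* if it depends on the descriptors as in Definition 1. Ranking by signature distance, with ties broken by tags, is an example.

**Theorem 3.** *Let the sessions be exchangeable, and let the instance have a shared coordinate. Suppose that each session's weights are non-increasing along an order-blind ranking, but are otherwise chosen with arbitrary information. There is an absolute constant $C_0$ such that, for $n\ge3$,*

$$\mathbb E\nu_n\le C_0\ln n\,\ln\ln n,\qquad\text{and hence}\qquad \mathbb E\frac{y_n}{y_0}\ge\rho^{\,C_0\ln n\ln\ln n}.$$

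*Proof:* See Appendix D. □

In particular, Theorem 3 applies to rule (2) when the whole sequence of scaling factors is chosen in hindsight.

## 5 Initial Model Construction with Recency

**Motivation:** The baseline keeps all progress on a shared coordinate, but it does not match the initial model to the current clients. Similarity weights do this matching and lose most of the progress. We now ask what is possible when both needs are present. To separate this question from the quality of the signatures, we assume that the server observes a faithful description of each session.

**Assumption 2 (Observed Contexts).** *Session $t$ has objective $F_{\theta_t}$ for an observed context $\theta_t\in[0,1)^d$, where $d\ge2$. Each $F_\theta$ is $\mu$-strongly convex and $L$-smooth, with minimizer $w_\theta^*$. For all $w,\theta,\theta'$,*

$$\|\nabla F_\theta(w)-\nabla F_{\theta'}(w)\|\le\mu\|\theta-\theta'\|_\infty,\qquad\|w_0-w^*_\theta\|\le1.$$

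*A session performs $T$ exact gradient steps (so $\tau=1$) with $\eta\le1/L$, and $\rho\ge1/2$. The model dimension is unrestricted.*

**Intuition:** About $1/\delta$ consecutive sessions are needed to reduce an error by a constant factor. A group of similar contexts should therefore share one line of training for that long before it is subdivided. Adaptive subdivision is a standard device in contextual learning (Slivkins, 2014).

**Construction:** Let $b=\lceil(\ln4)/\delta\rceil$. Session $t$ proceeds as follows.

1. Assign it to the largest dyadic cube that contains $\theta_t$ and has been assigned fewer than $b$ sessions.
2. Start from the newest model of that cube. If there is none, use the newest model of the parent cube, or $w_0$ for the root.
3. Train, and store the result as the newest model of the cube.

**Theorem 4.** *Let the contexts be independent and uniform, and let $\delta n\ge1$. For a rule of the form (1), let $\mathcal R_n$ be the supremum of $\mathbb E\|w_n-w^*_{\theta_n}\|$ over instances satisfying Assumption 2.*

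*(a) Every rule, even one that knows the losses, has*

$$\mathcal R_n\ge\frac{(\delta n)^{-1/d}}{40(d+1)}.$$

*The construction above has $\mathcal R_n\le17(\delta n)^{-1/d}$. For every deterministic context sequence, its average error over the first $n$ sessions obeys the same upper bound.*

*(b) Every order-blind rule also has $\mathcal R_n\ge\rho^2n^{-\delta}$. Starting from the session with the nearest context is order-blind and gives*

$$\mathcal R_n=O\big((\ln n)^{3/2}\,n^{-\min\{\delta,1/d\}}\big).$$

*Proof:* See Appendix E. □

In this setting, similarity alone attains the optimal exponent exactly when $\delta\ge1/d$. This requires at least $\kappa/d$ gradient steps per session. For shorter sessions, recency improves the exponent from $\delta$ to $1/d$.

## 6 Numerical Illustration

We ran no training experiments. Table 1 evaluates (7).

| $\rho$ | Baseline | Any order-blind rule |
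|---|---|---|
| 0.1 | 2 | 2 |
| 0.5 | 7 | between $625$ and $2500$ |
| 0.8 | 21 | between $1.0\times10^9$ and $3.3\times10^9$ |
| 0.9 | 44 | between $1.2\times10^{19}$ and $3.5\times10^{19}$ |

Table 1: Number of exchangeable sessions needed to reach $\mathbb E[y_n/y_0]\le0.01$.

The slowdown matters little when single sessions nearly converge, and it has little time to appear in short runs. Our results are therefore consistent with the gains that Anonymous (n.d.) report over eight sessions.

## 7 Conclusion

For exchangeable sessions, an order-blind rule passes on only logarithmically many sessions of training. On a shared quadratic coordinate, its expected error is the same for every similarity measure. Oracle selection among a fixed number of such rules gains only a constant factor in the effective number of sessions. In the observed-context model of Section 5, combining similarity with recency gives the optimal rate. Two questions remain open: whether the factor $\ln\ln n$ in Theorem 3 is necessary, and when pilot signatures can replace the observed contexts in Theorem 4.

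## References

Anonymous. Federated learning with dynamic client arrival and departure: Convergence and rapid adaptation via initial model construction. Manuscript under double-blind review, n.d.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

N. Broutin and O. Fawzi. Longest path distance in random circuits. *Combinatorics, Probability and Computing*, 2012. arXiv:1101.5547.

J. Casse. Siblings in d-dimensional nearest neighbour trees. arXiv:2302.10795, 2023.

Z.-L. Chang, D.-J. Han, S. Hosseinalipour, M. Chiang, and C. G. Brinton. Communication-efficient federated learning under dynamic device arrival and departure: Convergence analysis and algorithm design. arXiv:2410.05662, 2024 (revised version).

L. Devroye. Applications of the theory of records in the study of random trees. *Acta Informatica*, 1988.

L. Devroye and S. Janson. Long and short paths in uniform random recursive dags. *Arkiv för Matematik*, 2011.

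W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

L. Lichev and D. Mitsche. New results for the random nearest neighbor tree. arXiv:2108.13014, 2021.

W. R. Mann. Mean value methods in iteration. *Proceedings of the American Mathematical Society*, 1953.

H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

S. Pan, A. Castellano, Z. Shen, and E. Mallada. Memory-computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769, 2026.

Y. Ruan, X. Zhang, S.-C. Liang, and C. Joe-Wong. Towards flexible device participation in federated learning. *AISTATS*, 2021.

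A. Slivkins. Contextual bandits with similarity information. *Journal of Machine Learning Research*, 2014.

V. Srinivas and A. Blum. Competitive strategies to use "warm start" algorithms with predictions. arXiv:2405.03661, 2024.

## A Proof of Lemma 1

Fix $n$ and $z>0$. Let $\pi_t$ be the sum of $W(\gamma)z^{|\gamma|}$ over decreasing paths from $n$ to $t$. Then

$$\pi_n=z,\qquad \pi_j=z\sum_{t=j+1}^n\pi_ta_{t,j}\quad(j<n),\qquad \pi_1=P_n(z).$$

The variable $\pi_t$ involves only weights $a_{u,v}$ with $t\le v<u\le n$. By Definition 1, permuting $Z_1,\dots,Z_{t-1}$ leaves all these weights unchanged, while it permutes $(a_{t,j})_{j<t}$. By Assumption 1, exchanging two descriptors with the same label preserves the joint law. Hence $\phi_{t,j}=\mathbb E[\pi_ta_{t,j}]$ depends on $j<t$ only through $c_j$. These expectations exist because the weights are bounded.

Put $\phi_t=\mathbb E\pi_t$. We have

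$$\phi_t=\sum_{j<t}\phi_{t,j}\quad(t\ge2),\qquad \phi_j=z\sum_{t=j+1}^n\phi_{t,j}\quad(j<n).\tag{9}$$

Let $J_c(t)=\{j<t:c_j=c\}$ and $\phi_t^c=\sum_{j\in J_c(t)}\phi_{t,j}$. For any numbers $\psi_1,\dots,\psi_n$, use (9) to evaluate $\sum_{j<n}\phi_j\psi_j-\sum_{t\ge2}\phi_t\psi_t$. This gives

$$\psi_1\,\mathbb EP_n(z)-z\psi_n=\sum_{t=2}^n\ \sum_{c:\,J_c(t)\ne\emptyset}\phi_t^c\Big[\frac z{n_c(t)}\sum_{j\in J_c(t)}\psi_j-\psi_t\Big].\tag{10}$$

For nonnegative weights, every $\phi_t^c$ is nonnegative.

Choose $\psi_t=\prod_cg_{n_c(t)}(z)$, so that $\psi_1=1$. Summing the identity $mg_m-(m-1)g_{m-1}=zg_{m-1}$ gives

$$g_m(z)=\frac zm\sum_{i=0}^{m-1}g_i(z).\tag{11}$$

As $j$ runs through $J_c(t)$, the count $n_c(j)$ runs through $0,\dots,n_c(t)-1$. For $c'\ne c$ we have $n_{c'}(j)\le n_{c'}(t)$.

If $z\le1$, then $g_m(z)$ is positive and non-increasing in $m$. By (11), every bracket in (10) is nonnegative, which proves (5). If $z\ge1$, then $g_m(z)$ is non-decreasing, so every bracket is nonpositive. Together with $g_m(z)\le e^{(z-1)H_m}$, this proves (6). With a single label every bracket is zero, so equality holds whatever the signs of the weights. □

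## B Proofs of Theorem 1 and Corollary 1

**Part (a).** The equality follows from (3) and Lemma 1. For the upper bound,

$$g_{n-1}(\rho)\le e^{-\delta H_{n-1}}\le n^{-\delta}.$$

Bernoulli's inequality gives $1-\delta/j\ge(1-1/j)^\delta$. Applying it for $2\le j\le m$ yields $g_m(\rho)\ge\rho m^{-\delta}$ for $m\ge1$. Thus $g_m(\rho)\ge\rho n^{-\delta}$ for all $0\le m\le n$, which gives the lower bound.

**Part (b).** If label $c$ has frequency $f_c>0$, its $i$-th occurrence is at time $(1+o(1))i/f_c$. For $\alpha\in(0,1)$, summation gives

$$\frac\rho{n_c(t)}\sum_{j\in J_c(t)}j^{-\alpha}=\Big(\frac{1-\delta}{1-\alpha}+o(1)\Big)t^{-\alpha}.\tag{12}$$

First let $\alpha\in(\delta,1)$. Choose $t_0$ so that the left side of (12) is at least $t^{-\alpha}$ for all $c$ and all $t>t_0$. Set $\psi_t=\rho^{t-1}$ for $t\le t_0$ and $\psi_t=\rho^{t_0}t^{-\alpha}$ for $t>t_0$. Every bracket in (10) with $z=\rho$ is nonnegative. For $t\le t_0$, this follows from $\psi_j\ge\rho^{t-2}$ for $j<t$. For $t>t_0$, it follows from $\psi_j\ge\rho^{t_0}j^{-\alpha}$ for all $j$. Hence $\mathbb EP_n(\rho)\ge\rho^{t_0+1}n^{-\alpha}$.

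Next let $\alpha\in(0,\delta)$. Choose $t_0$ so that the left side of (12) is at most $t^{-\alpha}$ for all $c$ and all $t>t_0$. With $\psi_t=\min\{1,(t_0/t)^\alpha\}$, every bracket is nonpositive. Hence $\mathbb EP_n(\rho)\le t_0^\alpha n^{-\alpha}$. Letting $\alpha$ approach $\delta$ from each side proves (b).

**Part (c).** The inequalities follow from (5) and the lower bound on $g_m$ in part (a). For equality, present the labels $1,\dots,p$ in consecutive blocks and include the label in the descriptor. Let the rule average uniformly over the archived sessions with the largest label. It is order-blind.

Only that largest label $c$ has $\phi_t^c\ne0$. For $j\in J_c(t)$ and $c'\ne c$, we have $n_{c'}(j)=n_{c'}(t)$. With the choice of $\psi$ in Appendix A, every term on the right of (10) therefore vanishes. □

**Corollary 1.** Both $\mathbb EP_n(z)$ and $ze^{(z-1)\Lambda_n}$ equal $1$ at $z=1$. Comparing right derivatives in (6) gives

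$$\mathbb ED_n=\mathbb EP_n'(1)\le1+\Lambda_n.$$

A session moves the model by at most $B=\eta\tau TC$. Thus $\|w_1-w_0\|\le B$, and for $t\ge2$,

$$\|w_t-w_0\|\le B+\sum_{j<t}a_{t,j}\|w_j-w_0\|.$$

Since $P_t'(1)=1+\sum_{j<t}a_{t,j}P_j'(1)$, induction gives $\|w_n-w_0\|\le BP_n'(1)$. Taking expectations completes the proof. □

## C Proofs of Theorem 2 and Corollary 2

**Upper bound.** Let $\bar a$ be the mean of the $k$ candidate rules, and let $\bar P_n$ be its polynomial. The rule $\bar a$ is order-blind, and $a_{t,j}\le k\bar a_{t,j}$ always. Comparing path weights gives $P_n(z)\le\bar P_n(kz)/k$ for $z>0$.

Take $z=s/k>1$. By (6), $\mathbb E[\bar P_n(s)/k]\le ze^{(s-1)\Lambda_n}$. Markov's inequality gives

$$\mathbb P\big(\bar P_n(s)/k\ge z^{1+s\Lambda_n}\big)\le e^{(s-1)\Lambda_n}z^{-s\Lambda_n}=e^{-I_k(s)\Lambda_n}.\tag{13}$$

By (4) and Jensen's inequality,

$$z^{\nu_n}\le z^{P_n'(1)}\le P_n(z)\le\bar P_n(s)/k.$$

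This proves (8).

**Sharpness.** We use the following result.

**Fact 1** (Broutin & Fawzi, 2012, Theorem 4.1, uniform case). *Let each vertex $t\ge2$ choose $k$ parents uniformly from $\{1,\dots,t-1\}$, with all choices independent. The length of the longest path from $n$ to $1$, divided by $\ln n$, converges in probability to $\lambda_k$.*

Give every client the loss $\frac\mu2y^2$. Each candidate sorts the archive by tags and uses fresh random numbers in $Z_t$ to select a uniform position. These candidates are order-blind, and their selections are independent and uniform. Start from the selected model with the smallest loss. Then $\nu_1=1$ and $\nu_t=1+\max_j\nu_j$, where $j$ ranges over the selected sessions. Thus $\nu_n$ is the number of vertices on the longest path from $n$ to $1$, and Fact 1 applies. □

**Corollary 2.** Let $\Delta_t$ be the largest number of sessions on a path from $t$ to $1$ that follows the selections. Each step of such a path has $\bar a$-weight at least $1/k$. Hence $z^{\Delta_n}\le\bar P_n(s)/k$, and (13) bounds the probability that $\Delta_n\ge1+s\Lambda_n$.

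We use the chain quadratic of Nesterov (2004), split between two clients as in Arjevani & Shamir (2015). For $\xi=(\xi_1,\xi_2,\dots)\in\ell_2$, put $\xi_0=1$ and

$$f_r(\xi)=\frac\mu2\|\xi\|^2+\frac{L-\mu}4\sum_{\substack{i\ge0\\ i\equiv r\ (\mathrm{mod}\ 2)}}(\xi_i-\xi_{i+1})^2,\qquad r\in\{0,1\}.$$

Each function couples disjoint pairs of coordinates, so it is $\mu$-strongly convex and $L$-smooth. The optimality conditions for their average are

$$\frac{L-\mu}4(2\xi_i-\xi_{i-1}-\xi_{i+1})+\mu\xi_i=0\qquad(i\ge1).$$

They are solved by $w^*=(q^i)_{i\ge1}$, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Suppose that a client receives only vectors supported on the first $m$ coordinates. Because its pairs are disjoint, all its local computation stays in the first $m+1$ coordinates. Each round therefore extends the support by at most one. By induction, everything stored by session $t$ is supported on the first $m_0+T\Delta_t$ coordinates. A vector supported on the first $m$ coordinates is at distance at least $q^m\|w^*\|$ from $w^*$, which proves the claim. □

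## D Proof of Theorem 3

**Fact 2** (Hoeffding, 1963). *If at least half of a finite population is marked, a uniform sample of size $m$ without replacement contains fewer than $m/4$ marked items with probability at most $e^{-m/8}$.*

Let $S_{t,m}$ be the set of the $m$ top-ranked sessions at time $t$. A non-increasing weight vector is a mixture of the uniform distributions on these sets. Indeed, if $a_{(m)}$ is the weight at rank $m$ and $a_{(t)}=0$, the mixture coefficients are $m(a_{(m)}-a_{(m+1)})$.

Generate each step of the lineage by drawing $m$ from this mixture and then drawing a uniform element of $S_{t,m}$. Put $M=\lceil24\ln n\rceil$. Call a step *wide* if $m>M$ and *narrow* otherwise. Let $N$ be the number of wide steps. By the *environment* we mean all descriptors and weights.

**There are few wide steps.** By exchangeability, $S_{t,m}$ is a uniform $m$-subset of $\{1,\dots,t-1\}$. At least half of the indices in this range are at most $t/2$. Let $G$ be the event that, for all $M<m<t\le n$, at least a quarter of the elements of $S_{t,m}$ are at most $t/2$. Fact 2 and a union bound give $\mathbb P(G^c)\le n^2\cdot n^{-3}=1/n$.

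Fix an environment in $G$. Each wide step at least halves the current index with conditional probability at least $1/4$. Let $K$ count the wide steps that do so. Then $2^K\le n$.

A wide step multiplies the running value of $(8/7)^N2^{-K}$ by a factor whose conditional mean is at most $\frac87(1-\frac18)=1$. A narrow step leaves this value unchanged. Its final mean is therefore at most $1$, so the mean of $(8/7)^N$ is at most $n$. Since $15\ln(8/7)>2$, Markov's inequality and the bound on $\mathbb P(G^c)$ give

$$\mathbb P(N>15\ln n)\le2/n.\tag{14}$$

**Long lineages with few wide steps are unlikely.** Suppose that session $j$ has rank $r$ at time $t$. The probability of a narrow step from $t$ to $j$ is at most $\mathbf 1\{r\le M\}/r$. The probability of a wide step from $t$ to $j$ is at most $1/r$. Define

$$v_{t,j}=\frac{\mathbf 1\{r\le M\}}r+\frac1{rH_n},\qquad k=H_M+1.$$

Then $\sum_jv_{t,j}\le k$. Normalizing $v$ gives an order-blind rule $\bar a$ with $v\le k\bar a$. Let $\bar P_n$ be its polynomial. Summing over paths and over the two kinds of steps gives

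$$\mathbb E\big[e^{D_n}H_n^{-N}\,\big|\,\text{environment}\big]\le\sum_\gamma e^{|\gamma|}\prod_{(t,j)\in\gamma}v_{t,j}\le\frac{\bar P_n(ek)}k.$$

By (6), the right side has mean at most $\exp(1+ekH_n)$. Set

$$m_*=15\ln n\,\ln H_n+ekH_n+1+\ln n=O(\ln n\ln\ln n).$$

Markov's inequality gives $\mathbb P(D_n>m_*,\ N\le15\ln n)\le1/n$. Together with (14), this yields $\mathbb P(D_n>m_*)\le3/n$.

Since $D_n\le n$, inequality (4) gives $\mathbb E\nu_n\le\mathbb ED_n\le m_*+3$. The bound on $\mathbb E[y_n/y_0]=\mathbb E\rho^{\nu_n}$ follows from Jensen's inequality. □

## E Proof of Theorem 4

A gradient step on $F_\theta$ contracts distances by the factor $1-\eta\mu$. Using $F_{\theta_t}$ instead changes the step by at most $\eta\mu\|\theta_t-\theta\|_\infty$. Summing over $T$ steps gives, for every $\theta$,

$$\|w_t-w_\theta^*\|\le\rho\|u_t-w_\theta^*\|+\delta\|\theta_t-\theta\|_\infty.\tag{15}$$

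By induction, every archived model is within distance $1$ of every $w^*_\theta$. Strong convexity also gives $\|w^*_\theta-w^*_{\theta'}\|\le\|\theta-\theta'\|_\infty$. Write $\varepsilon_t=\|w_t-w^*_{\theta_t}\|$.

**Lower bound in (a).** We use disjoint bumps, as is standard in nonparametric lower bounds. Divide the context space into $M^d$ cubes $Q_i$ of side $1/M$, and put $h=1/(2M)$. For $\theta\in Q_i$, let

$$m(\theta)=\operatorname{dist}_\infty(\theta,\partial Q_i)\,\mathbf e_i,$$

where the $\mathbf e_i$ are orthonormal. The map $m$ is $1$-Lipschitz within each cube. For points in different cubes, the segment between them leaves the first cube and enters the second. Hence $\|m(\theta)\|+\|m(\theta')\|\le\|\theta-\theta'\|_\infty$. It follows that $F_\theta(w)=\frac\mu2\|w-m(\theta)\|^2$ with $w_0=0$ satisfies Assumption 2.

A session returns $w_t=\rho u_t+\delta m(\theta_t)$. The maximum of coordinate $i$ over $w_0$ and the archive grows only when $\theta_t\in Q_i$, and then by at most $\delta h$. Let $N$ count the earlier contexts in the cube of $\theta_n$. Then

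$$\varepsilon_n=\rho\|u_n-m(\theta_n)\|\ge\rho\big(\|m(\theta_n)\|-\delta hN\big).$$

We have $\mathbb EN\le n/M^d$ and

$$\mathbb E\|m(\theta_n)\|=\int_0^h(1-s/h)^d\,ds=\frac h{d+1}.$$

Choose $M=\lceil(2(d+1)\delta n)^{1/d}\rceil$, which is at most $2\sqrt6\,(\delta n)^{1/d}$. Then

$$\mathbb E\varepsilon_n\ge\frac{\rho}{4(d+1)M}\ge\frac{(\delta n)^{-1/d}}{40(d+1)}.$$

**Upper bound in (a).** Note that $\rho^b\le1/4$ and $b\le2/\delta$. For a dyadic cube $Q$ of side $h$, define the $Q$-error of $w$ as $\sup_{\theta\in Q}\|w-w^*_\theta\|$.

We claim that the first session assigned to $Q$ starts with $Q$-error at most $4h$. This holds for the root. If it holds for $Q$, then (15) bounds the $Q$-error after $i$ sessions assigned to $Q$ by

$$4h\rho^i+(1-\rho^i)h.$$

This is at most $4h$ for all $i$ and at most $2h$ for $i=b$. A child of $Q$ has side $h/2$ and is used only after $Q$ has received $b$ sessions. The claim follows by induction.

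Thus $\varepsilon_t\le4h_t$, where $h_t$ is the side of the cube assigned to session $t$. At most $b2^{d\ell}$ sessions have $h_t=2^{-\ell}$. With $h=(b/n)^{1/d}$ and $d\ge2$,

$$\sum_{t\le n}h_t\le nh+b\sum_{\ell\ge0:\,2^{-\ell}>h}2^{(d-1)\ell}\le nh+2bh^{1-d}=3nh.$$

For every context sequence, we therefore have

$$\frac1n\sum_{t\le n}\varepsilon_t\le\frac4n\sum_{t\le n}h_t\le12(b/n)^{1/d}\le17(\delta n)^{-1/d}.$$

The cube to which a fixed context would be assigned can only shrink over time. For i.i.d. contexts, $\mathbb Eh_t$ is thus non-increasing. Hence $\mathbb E\varepsilon_n\le4\,\mathbb Eh_n$ obeys the same bound.

**Part (b).** For the lower bound, apply Theorem 1(a) to $F_\theta(y)=\frac\mu2y^2$ with $y_0=1$.

For the upper bound, let $j(t)$ be the earlier session whose context is nearest to $\theta_t$ in the maximum norm. Then $\varepsilon_1\le\rho$, and

$$\varepsilon_t\le\rho\big(\varepsilon_{j(t)}+\|\theta_t-\theta_{j(t)}\|_\infty\big).$$

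Put $r_t=(6\ln n/t)^{1/d}$, so that $r_1\ge1$. A ball of radius $r\le1$ centered in the context space meets it in volume at least $r^d$. For $t\ge2$, it follows that

$$\mathbb P\big(\|\theta_t-\theta_{j(t)}\|_\infty>r_t\big)\le e^{-(t-1)r_t^d}\le n^{-3}.$$

Use $\varepsilon_n\le1$ if any of these events occurs, and unroll the recursion otherwise. With $\phi_t$ as in Appendix A for $z=\rho$, this gives

$$\mathbb E\varepsilon_n\le n^{-2}+\sum_{t=1}^nr_t\phi_t.$$

For one label, (9) reads $\phi_n=\rho$ and $\phi_j=\rho\sum_{t>j}\phi_t/(t-1)$. Its solution for $j<n$ is

$$\phi_j=\frac{\rho^2}j\prod_{i=j+1}^{n-1}\Big(1-\frac\delta i\Big)\le\frac1j\Big(\frac{j+1}n\Big)^\delta\le\frac2j\Big(\frac jn\Big)^\delta.$$

Let $\alpha=\min\{\delta,1/d\}$. Since $(j/n)^\delta j^{-1/d}\le n^{-\alpha}$ for $1\le j\le n$, we conclude that

$$\mathbb E\varepsilon_n\le n^{-2}+(6\ln n)^{1/d}(1+2H_n)\,n^{-\alpha}=O\big((\ln n)^{3/2}n^{-\alpha}\big).\qquad\square$$
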